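# Classification with Reject Option: How Many Extra Examples Does a Distribution-free Error Guarantee Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with reject option can be very accurate on the problems it was designed for and still carry no guarantee outside them. Hallberg Szabadváry et al. (2025) obtain a distribution-free guarantee by accepting only the singleton outputs of a conformal predictor. We ask how far the reject rate of this approach can be lowered. Take any model with reject option trained on $n$ examples, and let a predictor that must be valid at level $\varepsilon$ use $n+k$ examples. On the distributions where the model never errs and rejects with probability at most $r$, how often must the valid predictor reject?

For small $\varepsilon$ and $n\gg1/\varepsilon$, we prove a sharp threshold at $k=1/(\mathrm e\varepsilon)$. Above it, the reject rate $r$ can always be kept. Below it, there are binary i.i.d. problems on which no valid predictor keeps it, however large $n$ is. Over arbitrary finite label spaces, the worst-case reject rate is $\min\{1,r+r/(k\varepsilon)\}$ up to absolute constants. Thus no method, including full conformal prediction, can in general avoid the cost of a calibration set.

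**Highlights**

- **Sharp Threshold:** Keeping the reject rate of an error-free model takes $(1+o(1))/(\mathrm e\varepsilon)$ extra examples.
- **Optimal Trade-off:** With $k$ extra examples, the worst-case reject rate grows by a factor of order $1+1/(k\varepsilon)$.
- **All Methods Covered:** The lower bounds allow randomisation, unlimited computation and full knowledge of the model.

## 1 Introduction

A model with reject option declines to predict when it cannot do so reliably (Chow, 1970; Hendrickx et al., 2024). Hallberg Szabadváry et al. (2025) build such a model from conformal prediction (CP). For a smoothed conformal predictor in binary classification, they show that the accepted predictions have error rate

$$\sigma=\frac{\varepsilon-\mathbb P(E)}{\mathbb P(S)},\tag{1}$$

where $E$ and $S$ are the events that the prediction set is empty and a singleton, respectively. They also observe that some reject rates are out of reach for a given conformal predictor. In one of their experiments, no significance level brings the reject rate below about 0.6. One may hope that a better nonconformity measure would always recover the reject rate of the best model available without guarantees.

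The main contribution of this work is to show that this is impossible, and to determine how many extra examples make it possible. The answer is asymptotically $1/(\mathrm e\varepsilon)$, at every target reject rate (Proposition 4). With far fewer, a model that never errs and accepts 99% of the objects may have no valid counterpart that accepts even 1% (Propositions 5 and 7).

The closest earlier result is due to Vovk (2025a). An inductive conformal predictor with $k$ calibration examples has no unsmoothed p-value below $1/(k+1)$, and Vovk lowers this to $k^k/(k+1)^{k+1}\approx1/(\mathrm ek)$ by requiring validity only for i.i.d. data. The constant in our upper bound is therefore his, although we attain it under exchangeability. These limits concern methods that set calibration data aside. For full CP the corresponding limit is $1/(n+k+1)$, which is no obstacle when $n$ is large. As far as we know, no earlier lower bound on the number of extra examples applies to all valid predictors and to large $n$.

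Other optimality results compare CP with competitors that are themselves valid (Vovk, 2025b), or assume a known distribution (Tibshirani et al., 2026). Luo and Barber (2024) prove hardness of black-box tests of an algorithm's risk, and Gastpar et al. (2023) prove a trade-off between learning and estimating one's own error. Neither gives a bound on the reject rate.

Sections 2 and 3 set out the problem. Section 4 gives the upper bounds and Section 5 the lower bounds. Numerical examples and conclusions follow, and the two main constructions are analysed in the appendices.

## 2 Classification with reject option

Let $\mathbf X$ and $\mathbf Y$ be finite object and label spaces with $|\mathbf Y|\ge2$, and write $z=(x,y)\in\mathbf Z:=\mathbf X\times\mathbf Y$. We include training in the definition of a model. A *model with reject option* is thus a map

$$m:\mathbf Z^n\times\mathbf X\to\mathbf Y\cup\{\circledR\},$$

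where $n\ge1$ and $\circledR$ denotes rejection. The model *errs* if it outputs a label other than the true one. For examples drawn independently from $Q$, let $r_Q(m)$ be its probability of rejecting and $w_Q(m)$ its probability of erring.

We are mainly interested in distributions with $w_Q(m)=0$, as in the perfect selective classification of El-Yaniv and Wiener (2010). On these, the model lacks nothing except a guarantee.

## 3 A Brief Introduction to Valid Prediction

Fix $\varepsilon\in(0,1)$ and a number $k\ge0$ of extra examples. Put $N:=n+k+1$ and $[N]:=\{1,\dots,N\}$. A *set predictor* $\Gamma$ maps $z_1,\dots,z_{N-1},x_N$ to a subset of $\mathbf Y$, possibly using randomisation. It is *valid* if

$$\mathbb P(y_N\notin\Gamma)\le\varepsilon$$

under every exchangeable distribution on $\mathbf Z^N$. It is *i.i.d.-valid* if this holds under every $Q^N$, which is a weaker requirement. We accept only singletons, so its reject rate is $r_Q(\Gamma):=\mathbb P(|\Gamma|\ne1)$.

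The standard example is a conformal predictor (Vovk et al., 2022). It completes the data with a candidate label, gives each example a nonconformity score $\alpha_i$ that depends only on that example and the bag of all $N$, and keeps the label if $|\{i:\alpha_i\ge\alpha_N\}|/N>\varepsilon$.

Validity is the natural condition for our question. In binary classification it says precisely that $\mathbb P(E)+\sigma\mathbb P(S)\le\varepsilon$, which is (1) as an inequality. Moreover, any model with reject option that errs with probability at most $\varepsilon$ under all exchangeable distributions becomes a valid set predictor when $\circledR$ is read as $\mathbf Y$.

The quantity we study is

$$R_{n,k}(\varepsilon,r):=\sup_{\mathbf X,\mathbf Y,m}\ \inf_{\Gamma\text{ valid}}\ \sup\{r_Q(\Gamma):w_Q(m)=0,\ r_Q(m)\le r\},\tag{2}$$

with $\sup\varnothing=0$. The predictor may depend on $m$ and $r$ in any way. We write $R^{\rm bin}_{n,k}$ when $\mathbf Y$ is restricted to two labels. Both quantities are nonincreasing in $k$, since a predictor can ignore examples.

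## 4 Models with reject option as valid predictors

Inductive CP reproduces an error-free model once $k\ge1/\varepsilon-1$: give score 1 to the examples on which $m$ errs, and 0 to the others. Fewer extra examples suffice if the training examples are reused.

For $1\le j\le n+1$, let $\beta_j$ be the probability that a uniformly random $j$-subset of $[N]$ contains $N$ and avoids $n+1,\dots,n+k$:

$$\beta_j=\frac{\binom n{j-1}}{\binom Nj}=\frac jN\prod_{s=0}^{k-1}\Big(1-\frac{j-1}{N-1-s}\Big).\tag{3}$$

For $k\ge1$ we have $\beta_j\le(j/N)\mathrm e^{-k(j-1)/N}$, and hence

$$\beta:=\max_j\beta_j\le\frac1{\mathrm ek}+\frac1N.\tag{4}$$

**Proposition 1.** *Let $k\ge1$ and $\beta\le\varepsilon$. For every model $m$ there is a valid $\Gamma$ such that, for all $Q$,*

$$r_Q(\Gamma)\le r_Q(m)+\frac{k\,w_Q(m)}{\varepsilon-\beta},$$

*where the last term is read as 0 when $w_Q(m)=0$.*

*Proof.* Put $\delta=(\varepsilon-\beta)/k$. Let $\hat w_l$ be the fraction of ordered $(n+1)$-tuples of distinct indices in $[N]\setminus\{l\}$ for which $m$, trained on the first $n$, errs on the last. The predictor outputs $\{m(z_1,\dots,z_n,x_N)\}$ if $m$ accepts and $\hat w_N\le\delta$. Otherwise it outputs $\mathbf Y$. Since $\mathbb E\hat w_N=w_Q(m)$, the bound on the reject rate follows from Markov's inequality.

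For validity, it suffices to consider $N$ fixed examples in uniformly random order. Let $K$ be the set of examples $l$ with $\hat w_l\le\delta$, which does not depend on the order. If $\Gamma$ excludes the true label, then $m$ errs and the test example is in $K$.

The probability that the test example is in $K$ and none of the $k$ extra examples is in $K$ is at most $\beta$. Given that a particular extra position holds some $l\in K$, the model errs with probability $\hat w_l\le\delta$. The total is at most $\beta+k\delta=\varepsilon$. ∎

For smaller $k$ we use a full conformal predictor. Its analysis adapts the tournament argument of Barber et al. (2021).

**Proposition 2.** *Let $k\ge1$ and $\varepsilon N\ge2$. For every model $m$ there is a conformal predictor $\Gamma$ such that, for all $Q$,*

$$r_Q(\Gamma)\le\Big(4+\frac{32}{k\varepsilon}\Big)r_Q(m)+\frac{56}{\varepsilon}w_Q(m).$$

*Proof.* Write $r=r_Q(m)$ and $w=w_Q(m)$. For $i\ne l$, let $a_{il}$ be the probability that $m$ errs on $z_i$ when trained on a uniformly random ordered $n$-tuple of distinct indices from $[N]\setminus\{i,l\}$. Say that $i$ *beats* $l$ if $a_{il}>1/2\ge a_{li}$. Put $\alpha_i=1$ if $i$ beats all but at most $\varepsilon N/4$ of the other indices, and $\alpha_i=0$ otherwise.

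Two indices cannot beat each other. If $s$ scores equal 1, then $\binom s2\le s\varepsilon N/4$, so $s\le1+\varepsilon N/2\le\varepsilon N$. A candidate label is therefore excluded exactly when $\alpha_N=1$.

If the true label is excluded, then $N$ beats at least half of the other indices, so the average of the $a_{Nl}$ is at least $1/4$. This average has mean $w$, so the event has probability at most $4w$.

Now let $c_l$ be the probability that $m$ outputs the true label of $x_N$ when trained on a random tuple from $[N-1]\setminus\{l\}$. Put

$$K=\{l:c_l\le1/2\},\qquad K'=\{l:a_{lN}>1/2\}.$$

Neither set depends on the candidate label. For every false label we have $a_{Nl}\ge c_l$, so $N$ beats every other index outside $K\cup K'$. If a false label is kept, then $K$ or $K'$ has more than $\varepsilon N/8$ elements. Since $\mathbb E|K'|\le2wN$, this happens for $K'$ with probability at most $16w/\varepsilon$.

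Fix data with $|K|>\varepsilon N/8$, and train $m$ on a random $n$-tuple from $[N-1]$. Let $F$ be the event that it does not output $y_N$, and let $W$ count the members of $K$ among the $k$ unused indices. Over this random choice,

$$\mathbb EW\ge k\varepsilon/8,\qquad \mathbb E[W1_F]\ge\tfrac12\mathbb EW,\qquad \mathbb EW^2\le\mathbb EW+(\mathbb EW)^2.$$

By the Cauchy–Schwarz inequality, $\mathbb P(F\mid\text{data})\ge(4+32/(k\varepsilon))^{-1}$. Unconditionally $\mathbb P(F)=r+w$, so such data have probability at most $(4+32/(k\varepsilon))(r+w)$. Adding the three bounds completes the proof. ∎

**Remark 1.** The order $w/\varepsilon$ cannot be improved. Let $\varepsilon\le1/8$, and take a single object whose label is 1 with probability $4\varepsilon$ and 0 otherwise. The model that always predicts 0 has $r=0$ and $w=4\varepsilon$. Every singleton is wrong with probability at least $4\varepsilon$, so a valid predictor rejects with probability at least $3/4$.

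## 5 Reject Rate of Valid Predictors

An *instance* consists of a model $m$ and a finite family $\mathcal Q$ of distributions. Under each $Q\in\mathcal Q$, we require that the label is a function of the object and that $w_Q(m)=0$. The instance has *parameters* $(r,R)$ if $r_Q(m)\le r$ for all $Q\in\mathcal Q$, while every valid $\Gamma$ has $r_Q(\Gamma)\ge R$ for some $Q\in\mathcal Q$. Such an instance shows that $R_{n,k}(\varepsilon,r)\ge R$.

Our instances rest on one observation. A model that knows the parity of a group of labels can recover one label from the others. A valid predictor cannot rely on the parity being right. When a candidate label violates it, any member of the group could be responsible, and the predictor must be cautious about blaming the test example. The difficulty is to make large groups appear in i.i.d. data, so that many survive the removal of $k$ examples while no finer information is revealed.

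### 5.1 Hiding Parity Checks in the Objects

We share one secret additively for each authorised group of examples, following Ito et al. (1987). Beimel et al. (2016) study the general task of prescribing what subsets of parties see, and Jafar et al. (2025) use secret sharing for a different lower bound in learning.

Let $\mathbf Y=\{0,1\}^L$, with addition modulo 2, and let $\pi$ be a distribution on a finite set $U$ of *features*. For each $u\in U^{n+1}$ and each bit $b\in[L]$, fix a *check set* $C_b(u)\subseteq[n+1]$ and an *offset* $o_b(u)\in\{0,1\}$. An *individual* is a pair consisting of a feature and a *tag* in $[T]$, where $T$ is large. We draw a distribution $Q$ at random as follows.

1. Give each individual $v$ an independent uniform label $y(v)$.
2. For each ordered tuple $V=(v_1,\dots,v_{n+1})$ with distinct tags and features $u$, draw *shares* $s(V,v_1),\dots,s(V,v_{n+1})\in\mathbf Y$. They are uniform subject to
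$$\sum_{i=1}^{n+1}s_b(V,v_i)=o_b(u)+\sum_{i\in C_b(u)}y_b(v_i)\quad\text{for all }b,\tag{5}$$
and are drawn independently for different $V$.
3. Let the object $x(v)$ consist of $v$ and all its shares.
4. Let $Q$ be the law of $(x(v),y(v))$ when the feature of $v$ has law $\pi$ and its tag is independent and uniform.

The object space is finite, and does not depend on the offsets or on the random choices.

The model $m$ rejects if two of its $n+1$ tags coincide, or if $n+1\notin C_b(u)$ for some $b$. Otherwise it solves (5), with zero offsets, for the test label. Let $\mathcal Q$ be the set of distributions that can arise with zero offsets. For every $Q\in\mathcal Q$, the model never errs and

$$r_Q(m)\le\pi^{n+1}\{u:n+1\notin C_b(u)\text{ for some }b\}+N^2/T.\tag{6}$$

Let $\mathbb P^o$ be the law obtained by drawing $Q$ with offsets $o$ and then $N$ independent examples from $Q$. A lower bound on $\mathbb P^0(|\Gamma|\ne1)$ is also a lower bound on $\max_{Q\in\mathcal Q}r_Q(\Gamma)$.

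Let $G$ be the event that the $N$ tags are distinct, which has probability at least $1-N^2/T$. For an ordered $(n+1)$-tuple $I$ of distinct positions in $[N]$, write $u_I$ for its features and $C_b(I)\subseteq[N]$ for the positions in its check set. Finally, let $y_N^{(b)}$ be $y_N$ with bit $b$ flipped.

**Lemma 1.**

*(a) Given the sampled individuals, with distinct tags, their labels and shares are uniformly distributed on the solutions of (5) for the tuples contained in the sample.*

*(b) Fix $b$, and let $A$ be an event determined by the sampled features. Suppose that some offsets $o$ vanish outside bit $b$ and satisfy $o_b(u_I)=1\{N\in C_b(I)\}$ for every $I$ whenever $A$ occurs. Then every i.i.d.-valid $\Gamma$ satisfies $\mathbb P^0(G,\ A,\ y_N^{(b)}\notin\Gamma)\le\varepsilon$.*

*Proof.* If a tuple is not contained in the sample, at most $n$ of its shares are seen. These are uniform and independent of the labels and of the shares of other tuples. The sampled labels are uniform. Given them, the remaining shares are uniform subject to (5), with the same number of solutions for every labelling. This proves (a).

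On $G\cap A$, flipping bit $b$ of $y_N$ is a bijection from the solutions with zero offsets to those with offsets $o$. It does not change the input of $\Gamma$. The probability in (b) therefore equals $\mathbb P^o(G,\ A,\ y_N\notin\Gamma)$. This is at most $\varepsilon$, since $\mathbb P^o$ is a mixture of i.i.d. laws. ∎

**Remark 2.** Two binary examples follow at once, for any $\eta>0$. If $k=0$, take every check set to be $[n+1]$ and apply part (b) with $o\equiv1$. This gives parameters $(\eta,1-2\varepsilon-\eta)$. Without extra examples, an almost perfect model may thus be useless to a valid predictor. For any $k$, empty check sets and $o\equiv0$ give parameters $(1,1-2\varepsilon-\eta)$.

We also need to move an instance to a smaller reject rate.

**Lemma 2.** *An instance with parameters $(r,R)$ yields, for every $\theta\in(0,1]$, one with the same label space and parameters $(\theta r,\theta^{N/(n+1)}R)$. The same holds with i.i.d.-validity in place of validity.*

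*Proof.* Add a field to each object. Under the new version of $Q$, this field is independently blank with probability $\theta^{1/(n+1)}$, and otherwise contains the name of $Q$. If the new model sees a name, it outputs the label that this distribution gives to the test object. Otherwise it follows $m$. It never errs, and rejects with probability at most $\theta r$.

A valid predictor for the new problem, restricted to objects with blank fields, is valid for the old one, and likewise for i.i.d.-validity. All $N$ fields are blank with probability $\theta^{N/(n+1)}$, independently of the old data. ∎

### 5.2 Binary Classification

We arrange for the sample to contain about $\mu$ random groups of size $j$, each with known parity. The model needs a group that contains the test example and avoids the extra examples, and there are about $\mu\beta_j$ of these. A valid predictor gains at most $\varepsilon$ in acceptance probability from each cell of the Venn diagram of the groups.

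Write $F_d(\lambda)=\mathrm e^{-\lambda}\sum_{l=0}^d\lambda^l/l!$. The following is proved in Appendix A.

**Proposition 3.** *For all integers $1\le j\le n+1$ and $d\ge0$, and all $\mu,\eta>0$, there is a binary instance with parameters*

$$\Big(\mathrm e^{-\mu\beta_j}+\eta,\quad F_d(\mu j/N)-\varepsilon-\varepsilon\sum_{l=0}^d\frac{\mu^l}{l!}-\eta\Big).$$

The same numbers $\beta_j$ govern Propositions 1 and 3. This leads to our main result.

**Proposition 4.** *Fix $r\in(0,1)$. Let $\varepsilon\to0$, $n\varepsilon\to\infty$ and $k\varepsilon\to\kappa\in[0,\infty)$.*

*(a) If $\kappa>1/\mathrm e$, then eventually $R_{n,k}(\varepsilon,r)\le r$.*

*(b) If $\kappa<1/\mathrm e$, then $\liminf R^{\rm bin}_{n,k}(\varepsilon,r)>r$.*

*Proof.* In case (a), (4) gives $\beta\le\varepsilon$ eventually, and Proposition 1 applies.

In case (b) we may assume $\kappa>0$, by monotonicity in $k$. Then $k\to\infty$ and $k/N\to0$. Fix $\lambda>0$ and take $j=\lceil N/k\rceil$, $\mu=\lambda k$, $d=1$ and $\eta=\varepsilon$. We have $\mu j/N\to\lambda$. The product in (3) tends to $1/\mathrm e$, so $\mu\beta_j\to\lambda/\mathrm e$. The parameters in Proposition 3 therefore converge to

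$$r_0=\mathrm e^{-\lambda/\mathrm e},\qquad R_0=(1+\lambda)\mathrm e^{-\lambda}-\kappa\lambda.$$

Since $R_0-r_0=(1/\mathrm e-\kappa)\lambda+O(\lambda^2)$, we can choose $\lambda$ so small that $R_0>r_0>r$. Use Lemma 2 to bring the first parameter down to $r$. As $N/(n+1)\to1$, the second parameter then tends to $rR_0/r_0>r$. ∎

Further below the threshold, the loss becomes large.

**Proposition 5.** *Fix $r\in(0,1)$ and an integer $d\ge1$. If $\varepsilon\to0$, $n\varepsilon\to\infty$ and $k^d\varepsilon\to0$, then*

$$\liminf R^{\rm bin}_{n,k}(\varepsilon,r)\ge r\sum_{l=0}^d\frac{\ln^l(1/r)}{l!}.$$

*Proof.* We may assume $k\ge1$. Put $\gamma=(\varepsilon^{1/d}/k)^{1/2}$, so that $k\gamma\to0$ and $\varepsilon/\gamma^d\to0$. Eventually $\gamma\ge\gamma^d\ge\varepsilon$, and hence $N\gamma\to\infty$ and $k/N\to0$.

Fix $\lambda>\ln(1/r)$ and take $j=\lceil\gamma N\rceil$, $\mu=\lambda N/j$ and $\eta=\varepsilon$. The product in (3) is at least $1-k\gamma N/(n+1)$, so it tends to 1. Also $\mu\le\lambda/\gamma$, so $\varepsilon\mu^l\to0$ for $l\le d$. The parameters in Proposition 3 tend to $(\mathrm e^{-\lambda},F_d(\lambda))$, where $\mathrm e^{-\lambda}<r$. Now let $\lambda$ decrease to $\ln(1/r)$. ∎

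With $d=1$, we see that $o(1/\varepsilon)$ extra examples can inflate the reject rate by the factor $1+\ln(1/r)$. Letting $d$ grow, we see that $\varepsilon^{-o(1)}$ extra examples can force a reject rate tending to 1, for every fixed $r>0$.

### 5.3 General Label Spaces

In the construction above, a small $r$ requires many overlapping groups, and overlaps help the valid predictor. We avoid this by giving each bit of the label a single group, covering a fraction of order $q$ of the sample. Its parity is available to the model except with probability of order $kq$. The following is proved in Appendix B.

**Proposition 6.** *Let $k,L\ge1$ and $0<q\le1/(20k)$. For all sufficiently large $n$, there is an instance with $\mathbf Y=\{0,1\}^L$ and parameters*

$$\big(12Lkq^2,\quad1-\mathrm e^{-Lq}-3L\varepsilon\big).$$

*The lower bound holds for every i.i.d.-valid predictor.*

This shows that the coefficient of $r_Q(m)$ in Proposition 2 has the right order.

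**Proposition 7.** *Let $k\ge1$, $\varepsilon\le1/4$ and $r\in(0,1]$, and put $\varphi=\min\{1,r+r/(k\varepsilon)\}$. For all sufficiently large $n$,*

$$\varphi/500\le R_{n,k}(\varepsilon,r)\le32\varphi.$$

*If $r\le k\varepsilon^2$, the lower bound holds with binary labels. Moreover, if $\delta\in(0,1)$ and*

$$k\le\frac{\delta r}{360\,\varepsilon\ln^2(2/\delta)},$$

*then $R_{n,k}(\varepsilon,r)\ge1-\delta$ for all sufficiently large $n$. All these bounds also hold if (2) is defined with i.i.d.-validity.*

*Proof.* The upper bound follows from Proposition 2. The second example in Remark 2, together with Lemma 2, gives a binary instance with parameters $(r,r/3)$ for large $n$. If $k\varepsilon>1/160$, then $\varphi\le161r$, and this is enough.

Suppose that $k\varepsilon\le1/160$. Apply Proposition 6 with $q=8\varepsilon$ and $L\le1/q$. Since $1-\mathrm e^{-t}\ge5t/8$ on $[0,1]$, we obtain the parameters

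$$(r_0,R_0)=(768Lk\varepsilon^2,\ 2L\varepsilon).$$

If $r\le r_0$, Lemma 2 with $\theta=r/r_0$ gives the lower bound $r/(400k\varepsilon)\ge\varphi/500$ for large $n$. Taking $L=1$ proves the binary claim. In general, take $L=\lfloor1/q\rfloor$. Then $R_0\ge1/5$, which also covers the case $r>r_0$.

For the bound $1-\delta$, put $t=\ln(2/\delta)$, $q=r/(30tk)$ and $L=\lceil t/q\rceil$. Then $q\le1/(20k)$ and $L\le2t/q$. It follows that $12Lkq^2\le r$, that $\mathrm e^{-Lq}\le\delta/2$, and that $3L\varepsilon\le180t^2k\varepsilon/r\le\delta/2$. Proposition 6 gives the claim. Every instance used in this proof is hard for i.i.d.-valid predictors as well. ∎

## 6 Numerical Examples

Let $\varepsilon=0.01$ and $n=10\,000$. Unsmoothed inductive CP needs 99 calibration examples before it can exclude any label. By (4), the predictor of Proposition 1 reproduces an error-free model with 38. Proposition 4 shows that this saving, a factor of about $\mathrm e$, is asymptotically all that any valid method can offer.

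Table 1 evaluates the bound of Proposition 5.

| Reject rate $r$ of the model | $k=o(\varepsilon^{-1})$ | $k=o(\varepsilon^{-1/2})$ | $k=o(\varepsilon^{-1/3})$ | $k=\varepsilon^{-o(1)}$ |
|---|---|---|---|---|
| 0.01 | 0.056 | 0.162 | 0.325 | 1 |
| 0.10 | 0.330 | 0.595 | 0.799 | 1 |
| 0.50 | 0.847 | 0.967 | 0.994 | 1 |

*Table 1: Limiting lower bounds, rounded, on the worst-case reject rate of any valid binary predictor.*

## 7 Conclusions

We have shown that a floor on the reject rate of a conformal rejector need not come from a poor nonconformity measure. It can be forced by the guarantee itself, even on noise-free i.i.d. data for which an error-free model exists. In the worst case, removing it takes $(1+o(1))/(\mathrm e\varepsilon)$ extra examples, and a large training set does not lower this number.

These are worst-case results. The hard instances have very large object spaces, and stable models may cost much less. The predictors of Section 4 are also expensive to compute, so inductive CP remains the practical choice.

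Two questions are left open. For binary labels we have found the sharp threshold at every $r$. However, for small $k\varepsilon$ and $r\gg k\varepsilon^2$, our proof of the order $r/(k\varepsilon)$ uses larger label spaces, with up to $2^{O(1/\varepsilon)}$ labels. We do not know whether two labels suffice there. Secondly, under i.i.d.-validity we have only located the threshold between $1/(\mathrm e^2\varepsilon)$ and $1/(\mathrm e\varepsilon)$ (Remark 3).

## Appendix A. More Details on the Binary Construction

This appendix proves Proposition 3. The use of many independent rare patterns, here and in Appendix B, is inspired by the random monotone formulas of Talagrand (1996).

Take $L=1$ and $U=\{0,1\}^M$. Under $\pi$, the coordinates are independent Bernoulli variables with parameter $p$, where

$$M\binom Njp^j=\mu.$$

An example *belongs to block $a$* if coordinate $a$ of its feature is 1. The check set of a tuple is the first block that has exactly $j$ members in the tuple, including the last one. If there is no such block, the check set is empty. We let $M,T\to\infty$ with everything else fixed, so that $p\to0$.

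**The model.** A given block qualifies with probability $\binom n{j-1}p^j(1-p)^{n+1-j}$, and $M$ times this tends to $\mu\beta_j$. The blocks are independent, so the right-hand side of (6) tends to $\mathrm e^{-\mu\beta_j}$.

**The cells.** In the sample of size $N$, call a block *complete* if it has exactly $j$ members. Let $G'$ be the event that $G$ holds and no block has more than $j$ members. Since $M\binom N{j+1}p^{j+1}\to0$, we have $\mathbb P^0(G')\to1$. On $G'$, every nonempty check set $C(I)$ is a complete block.

Put two positions in the same *cell* if they belong to the same complete blocks. Call a cell, and its positions, *light* if it lies in at most $d$ complete blocks. The number of complete blocks containing position $N$ is binomial and converges to a Poisson variable with mean $\mu j/N$. Hence

$$\mathbb P^0(G',\ N\text{ light})\to F_d(\mu j/N).\tag{7}$$

If there are $Z$ complete blocks, there are at most $\sum_{l\le d}\binom Zl$ light cells. As $Z$ is binomial with mean at most $\mu$, the expected number of light cells is at most $\sum_{l\le d}\mu^l/l!$.

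**The valid predictor.** For sequences $x$ and $y$ of $N$ objects and labels, let $f_i(x,y)$ be the probability that $\Gamma$ excludes $y_i$ at $x_i$ when given the other examples in uniformly random order. Validity under a random permutation of these examples gives the standard inequality

$$\sum_{i=1}^Nf_i(x,y)\le\varepsilon N\qquad\text{for all }x,y.\tag{8}$$

Fix objects $x$ for which $G'$ holds. By Lemma 1(a), $y$ is uniform subject to prescribed parities on the check sets. Let $y^i$ be $y$ with its $i$th entry flipped. If $i$ and $i_0$ lie in the same cell $K$, then each check set contains both or neither. Therefore $y^i$ and $y^{i_0}$ have the same conditional distribution, and (8) gives

$$\sum_{i\in K}\mathbb E\big[f_i(x,y^i)\mid x\big]=\mathbb E\Big[\sum_{i\in K}f_i(x,y^{i_0})\,\Big|\,x\Big]\le\varepsilon N.$$

Summing over the light cells and using the exchangeability of $\mathbb P^0$,

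$$\mathbb P^0(G',\ N\text{ light},\ 1-y_N\notin\Gamma)=\frac1N\,\mathbb E\Big[1_{G'}\sum_{i\text{ light}}f_i(x,y^i)\Big]\le\varepsilon\sum_{l=0}^d\frac{\mu^l}{l!}.\tag{9}$$

A singleton excludes either the true label, which has probability at most $\varepsilon$, or the false one. Subtracting $\varepsilon$ and (9) from the probability in (7) therefore bounds $\mathbb P^0(|\Gamma|\ne1)$ from below. The convergence in (7) does not involve $\Gamma$, so sufficiently large $M$ and $T$ give the stated parameters. ∎

**Remark 3.** Suppose that $\Gamma$ is only i.i.d.-valid, and let $d=1$. The case where $N$ lies in no complete block contributes at most $\varepsilon$ to the left-hand side of (9), by Lemma 1(b) with $o\equiv0$.

For the other case, put $B=\lceil\mu+\mu^{2/3}\rceil$. Mark each block independently with probability $1/B$, and give offset 1 to the tuples whose check set comes from a marked block. The resulting law is again a mixture of i.i.d. laws. If $Z\le B$ and $N$ lies in exactly one complete block, then this is the only marked complete block with probability at least $1/(\mathrm eB)$. By the bijection in Lemma 1(b), this case contributes at most $\mathrm eB\varepsilon+\mathbb P(Z>B)$.

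As $\mu\to\infty$, we have $B/\mu\to1$, and $\mathbb P(Z>B)\to0$ by Chebyshev's inequality. The proof of Proposition 4(b) then goes through with $\mathrm e\kappa\lambda$ in place of $\kappa\lambda$. Its conclusion thus holds for i.i.d.-valid predictors whenever $\kappa<\mathrm e^{-2}$.

## Appendix B. More Details on General Label Spaces

This appendix proves Proposition 6. Put $p=1/(k+1)$ and $j=\lceil qN\rceil$, and let

$$g_s(l)=\binom slp^l(1-p)^{s-l},\qquad M=\lceil1/g_N(j)\rceil,\qquad T=N^3.$$

All limits are taken as $n\to\infty$ with $k$, $q$ and $L$ fixed. In particular, $g_N(j)\to0$ and $Mg_N(j)\to1$.

A feature consists of $LM$ independent Bernoulli variables with parameter $p$. They define $M$ blocks for each bit $b$. Within a tuple of $n+1$ examples, call a block *thin* if it has at most $j$ members, and *short* if it has fewer than $j$. Let $K_b$ be the union of the thin blocks of bit $b$, and define

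$$C_b=\begin{cases}\{n+1\}&\text{if }n+1\notin K_b,\\ K_b&\text{if }n+1\in K_b\text{ and no block of bit }b\text{ is short},\\ \varnothing&\text{otherwise.}\end{cases}\tag{10}$$

**The model.** For $1\le l\le j$,

$$\frac{g_{n+1}(l-1)}{g_{n+1}(l)}=\frac{lk}{n+2-l}\le\rho:=\frac{jk}{n+2-j},\qquad\rho\to\frac{kq}{1-q}\le\frac{20}{19}kq\le\frac1{19}.$$

Also $g_{n+1}(j)\le(1-p)^{-k}g_N(j)\le\mathrm e\,g_N(j)$. Let $\nu$ be the expected number of thin blocks of one bit. Summing a geometric series gives $\limsup\nu\le19\mathrm e/18<2.87$. The expected number of short blocks is at most $\rho\nu$.

Given its size, a thin block contains the last position with probability at most $j/(n+1)$. In the third case of (10), either the last position lies in a short block, or it lies in a thin block and a different block is short. By independence of the blocks, this has probability at most

$$\frac j{n+1}\,\rho\nu(1+\nu).$$

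The upper limit of this expression is at most $\frac{20}{19}\cdot2.87\cdot3.87\,kq^2<11.7kq^2$. Summing over the bits in (6) gives $r_Q(m)\le12Lkq^2$ for large $n$.

**The valid predictor.** Let $A_b$ be the event that some block $B$ of bit $b$ has exactly $j$ members in the sample of size $N$, one of which is position $N$. These events are independent, and

$$\mathbb P^0(A_b)=1-\Big(1-\frac jNg_N(j)\Big)^M\to1-\mathrm e^{-q}.$$

We claim that on $A_b$, a tuple $I$ has $N\in C_b(I)$ exactly when it falls under the second case of (10). Note that $B$ is thin in every tuple.

- In the first case, the last position of $I$ is not in $B$, so it is not $N$.
- In the second case, $B$ is not short, so all its members lie in $I$ and $N\in B\subseteq C_b(I)$.
- In the third case, the check set is empty.

We may therefore apply Lemma 1(b), with $o_b$ equal to 1 in the second case and 0 otherwise. For every i.i.d.-valid $\Gamma$,

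$$\mathbb P^0(G,\ A_b,\ y_N^{(b)}\notin\Gamma)\le\varepsilon.$$

If $\Gamma$ contains both $y_N$ and some $y_N^{(b)}$, it is not a singleton. Hence

$$\mathbb P^0(|\Gamma|\ne1)\ge\mathbb P^0\Big(G\cap\bigcup_bA_b\Big)-(L+1)\varepsilon.$$

The first term on the right tends to $1-\mathrm e^{-Lq}$. Since $L+1<3L$, the right-hand side is at least $1-\mathrm e^{-Lq}-3L\varepsilon$ for large $n$. ∎
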